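# OPTIMAL INCLUSIONS BETWEEN CONE ENLARGEMENTS AND THE GEOMETRY OF THE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider four types of enlargements of a closed cone, the last two requiring a base and a bounded base, respectively. For radii in explicit ranges, we find the best constants valid in all real normed spaces for their twelve mutual inclusions. We then fix a space $X$ of dimension at least two and $\theta\in(0,1)$, and study the least radius $\omega_X(\theta)$ for which the second type enlargement of every closed cone contains its first type enlargement of radius $\theta$. This radius is below the universal value $2\theta$ exactly when $X$ is uniformly non-square. It is smallest exactly for inner product spaces, and we prove this with a quadratic stability estimate whose exponent is optimal for a dense set of $\theta$. We apply the results to proper directional minima.

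**Keywords.** Cone enlargements; Inner product spaces; James constant; Vector optimization.

**2020 Mathematics Subject Classification.** 46B20, 46C15, 90C29.

## 1. Introduction

Enlargements of cones are used to describe the continuity of cone-valued maps [1], to define proper efficiency [2], and to treat directional solutions of vector problems [3]. Four such constructions, denoted by $C^{(1)\varepsilon},\dots,C^{(4)\varepsilon}$, were compared in [4]. Durea [5, Proposition 2.3] made the comparison quantitative by giving explicit radii in six inclusions of the form $C^{(i)\theta}\subset C^{(j)\varepsilon}$. For instance, for closed convex cones and small $\theta$, he obtained
$$C^{(1)\theta}\subset C^{(2)\varepsilon} \tag{1.1}$$
with $\varepsilon=2\theta(1+\theta)/(1-\theta)$. A classical inequality for the angular distance [6, 7] lowers this value to $2\theta$. The same factor $2$ appears in the recent estimate [8, Proposition 3.14]. For the related comparison of distances between cones, see [9].

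In this paper, we improve [5, Proposition 2.3] in two steps. First, under the assumptions on bases listed in Section 2, we determine the best constants for all twelve inclusions over the class of all normed spaces (Theorem 2.1). This step is elementary.

The second and main step concerns a given space $X$ with $\dim X\ge2$. For $\theta\in(0,1)$, let $\omega_X(\theta)$ be the least $\varepsilon$ for which (1.1) holds for all closed cones in $X$. Theorems 3.1 and 4.1 give
$$\sqrt{2-2\sqrt{1-\theta^2}}+c_\theta\,(d_2(X)-1)^2\ \le\ \omega_X(\theta)\ \le\ 2\theta-\min\{\theta,1-\theta\}\,(2-J(X)). \tag{1.2}$$
Here $J(X)$ is the James constant, $d_2(X)$ is the supremum of the Banach–Mazur distances from the two-dimensional subspaces of $X$ to the Euclidean plane, and $c_\theta>0$ depends only on $\theta$. The correction on the right has the exact order in $2-J(X)$. The exponent on the left is optimal whenever $\arcsin\theta\in\pi\mathbb Q$. The constant $c_\theta$ comes from a compactness argument and is not explicit. The function $\omega_X$ also governs the inclusion of the third enlargement in the second. For the other ten inclusions, we determine only the universal constants.

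The upper estimate in (1.2) is analogous to the bounds for the Dunkl–Williams constant in [10]. The lower one is of Day–Nordlander type. Its proof starts from the area method of Nordlander [11], which was applied to other moduli by Joly [12] and by Ivanov and Martini [13]. Equality in Nordlander's inequality at a single parameter does not always force the norm to be Euclidean [14], whereas for $\omega_X$ it does. Our equality case reduces to a Pythagorean condition on Birkhoff orthogonal unit vectors, which is known to characterize inner product spaces (see [15, 16]). What we add is an area inequality for $\omega_X$ with a remainder term, and the sharp quantitative control of that remainder.

The paper is organized as follows. Section 2 contains the universal constants. Section 3 introduces $\omega_X$ and compares it with the James constant. Section 4 proves the lower estimate in (1.2) and its sharpness. Section 5 applies the results to directional minima.

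Throughout, $X$ is a real normed space with $\dim X\geq 2$, closed unit ball $D_X$ and unit sphere $S_X$. We write $\hat u=u/\|u\|$ for $u\neq0$. For a nonempty set $A$, the distance from $u$ to $A$ is $d(u,A)$, and $\operatorname{cone}A=\mathbb R_+A$. All cones are different from $\{0\}$.

## 2. Cone Enlargements and Universal Constants

Let $C\subset X$ be a closed cone and put $S_C=C\cap S_X$. A base of $C$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. We use the four constructions studied in [5].

**Definition 2.1.** Let $\varepsilon>0$.

(i) $C^{(1)\varepsilon}=\{u\in X\mid d(u,C)\le\varepsilon\|u\|\}$.

(ii) $C^{(2)\varepsilon}=\operatorname{cone}\{u\in S_X\mid d(u,S_C)\le\varepsilon\}$.

(iii) If $B$ is a base of $C$, then $C^{(3)\varepsilon}=\operatorname{cone}\{u\in X\mid d(u,B)\le\varepsilon\}$.

(iv) Suppose that $C$ is convex and that $x^*\in X^*$ and $\alpha>0$ satisfy $x^*(c)\ge\alpha\|c\|$ for all $c\in C$. With $A=\{u\mid x^*(u)=1\}$, put
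$$C^{(4)\varepsilon}=\operatorname{cone}\{u\in A\mid d(u,C\cap A)\le\varepsilon\}.$$

Whenever an enlargement occurs, we assume the data needed to define it, and we write
$$m=d(0,B),\qquad L=\|x^*\|\geq\alpha,\qquad \kappa=1+L/\alpha .$$
If the third type is on the right-hand side of an inclusion, we also assume that $\|b\|\le M$ for all $b\in B$. If the third and fourth types occur together, we take $B=C\cap A$. No convexity is required when only the first two types occur.

**Theorem 2.1.** *Under these conventions, $C^{(i)\theta}\subset C^{(j)\varepsilon}$ holds in each of the following cases.*

| $(i,j)$ | range of $\theta>0$ | $\varepsilon$ |
|---|---|---|
| $(1,2)$ | $\theta<1$ | $2\theta$ |
| $(1,3)$ | $\theta<1/2$ | $M\theta/(1-\theta)$ |
| $(1,4)$ | $\theta<1/\kappa$ | $\kappa\theta/(\alpha(1-\kappa\theta))$ |
| $(2,1)$ | $\theta<1$ | $\theta$ |
| $(2,3)$ | $\theta<1$ | $M\theta$ |
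| $(2,4)$ | $\theta<\alpha/L$ | $\theta/\alpha+L\theta/(\alpha(\alpha-L\theta))$ |
| $(3,1)$ | $\theta<m/2$ | $\theta/(m-\theta)$ |
| $(3,2)$ | $\theta<m$ | $2\theta/m$ |
| $(3,4)$ | $\theta<1/L$ | $\kappa\theta/(1-L\theta)$ |
| $(4,1)$ | $\theta<1/L$ | $L\theta$ |
| $(4,2)$ | $\theta<1/L$ | $2L\theta/(1+L\theta)$ |
| $(4,3)$ | $\theta<1/L$ | $\theta$ |

*Every entry is optimal. More precisely, for all admissible values of the parameters occurring in a row, there is a ray in a normed plane, with these parameters, for which the inclusion fails for every smaller $\varepsilon$.*

*Proof.* Let $0\ne u\in C^{(i)\theta}$. After rescaling $u$, for every $\tau>\theta$ in the indicated range there is $c\in C\setminus\{0\}$ with $\|u-c\|\le\tau$. Moreover, we may assume that

- $\|u\|=1$ if $i=1$;
- $\|u\|=\|c\|=1$ if $i=2$;
- $c\in B$ if $i=3$;
- $u,c\in A$ if $i=4$.

In each case below, the inclusion follows by letting $\tau\downarrow\theta$.

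*The case $j=1$.* We have $d(u,C)\le\tau$, while $\|u\|$ is at least $1$, $m-\tau$, $1/L$ for $i=2,3,4$, respectively.

*The case $j=2$.* Put $\delta=\big|\|u\|-\|c\|\big|\le\|u-c\|$. We use the inequality (see [6, 7])
$$\|\hat u-\hat c\|\le\frac{\|u-c\|+\delta}{\max\{\|u\|,\|c\|\}}, \tag{2.1}$$
which follows from $\|u\|(\hat u-\hat c)=u-c+(\|c\|-\|u\|)\hat c$ and symmetry. The denominator is at least $1$, $m$, $L^{-1}+\delta$ for $i=1,3,4$, respectively. For $i=4$, the quotient $(\tau+\delta)/(L^{-1}+\delta)$ increases with $\delta$, so it is at most $2L\tau/(1+L\tau)$.

*The case $j=3$.* For $i=4$, the inclusion is immediate. For $i=1,2$, choose $s>0$ with $sc\in B$. Then
$$\frac m{\|c\|}\le s\le \frac M{\|c\|},\qquad d(su,B)\le \frac{M\tau}{\|c\|}.$$
Here $1-\tau\le\|c\|\le1+\tau$ if $i=1$, and $\|c\|=1$ if $i=2$. As $\tau\downarrow\theta$, the numbers $s$ therefore have a cluster point $s_0\in(0,\infty)$, and $d(s_0u,B)\le\varepsilon$.

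*The case $j=4$.* For $i=1,2,3$, the number $x^*(u)$ is at least $\alpha(1-\kappa\tau)$, $\alpha-L\tau$, $1-L\tau$, respectively. In particular, it is positive. Put $v=u-c$ and $b=c/x^*(c)\in C\cap A$, so that $\|b\|\le1/\alpha$. Then
$$\frac u{x^*(u)}-b=\frac{v-x^*(v)b}{x^*(u)}=\frac v{x^*(c)}-\frac{x^*(v)\,u}{x^*(c)\,x^*(u)} .$$
The middle expression has norm at most $\kappa\tau/x^*(u)$, which settles $i=1,3$. The last expression settles $i=2$.

We turn to optimality. If $x,y\in S_X$, $C=\mathbb R_+x$, $B=\{rx\}$ and $0<\varepsilon<r$, then $y\in C^{(3)\varepsilon}$ if and only if $r\,d(x,\mathbb R_+y)\le\varepsilon$. In each example below, $u\in C^{(i)\theta}$, and the least $\varepsilon$ with $u\in C^{(j)\varepsilon}$ is the tabulated one. Put $p=(1,0)$.

(a) In $(\mathbb R^2,\|\cdot\|_1)$, let $q=(1-s,s)$ with $0<s<1$. Then $d(q,\mathbb R_+p)=s$ and $\|p-q\|=2s$. If $s<1/2$, then also $d(p,\mathbb R_+q)=s/(1-s)$.

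- For $(1,2)$ and $(1,3)$, take $C=\mathbb R_+p$, $B=\{Mp\}$, $u=q$, $s=\theta$.
- For $(3,1)$ and $(3,2)$, take $C=\mathbb R_+q$, $B=\{mq\}$, $u=p$, $s=\theta/m$.
- For $(4,2)$, take $C=\mathbb R_+p$, $x^*=(L,0)$, $u=q$, $s=L\theta/(1+L\theta)$.

(b) In $(\mathbb R^2,\|\cdot\|_\infty)$, let $q=(1,s)$ with $0<s<1$. Then $\|p-q\|=d(q,\mathbb R_+p)=s$.

- For $(2,1)$, take $C=\mathbb R_+p$, $u=q$, $s=\theta$.
- For $(2,3)$, take $C=\mathbb R_+q$, $B=\{Mq\}$, $u=p$, $s=\theta$.
- For $(4,1)$, take $C=\mathbb R_+p$, $x^*=(L,0)$, $u=q$, $s=L\theta$. For $(4,3)$, interchange $p$ and $q$.

(c) In $(\mathbb R^2,\|\cdot\|_1)$, take $C=\mathbb R_+p$, $x^*=(\alpha,-L)$ and $u=((1+Ls)/\alpha,s)\in A$ with $s>0$. Then $C\cap A=\{p/\alpha\}$ and
$$\|u-p/\alpha\|=\kappa s,\qquad \frac{d(u,C)}{\|u\|}=\frac{s}{\alpha^{-1}+\kappa s},\qquad \Big\|\frac u{1+Ls}-\frac p\alpha\Big\|=\frac s{1+Ls}.$$
Choose $s=\theta/(\alpha(1-\kappa\theta))$ for $(1,4)$, and $s=\theta/(1-L\theta)$ for $(3,4)$.

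(d) For $(2,4)$, let $u=(1,\theta)$ and $w=(0,1)$, and take $\operatorname{conv}\{\pm p,\pm u,\pm w\}$ as the unit ball. The functionals $(1,0)$ and $(1-\theta,1)$ have norm one. They show that $p$ and the segment $[u,w]$ lie on the unit sphere. Take $C=\mathbb R_+p$ and $x^*=(\alpha,-L)$, which has norm $L$. Then $\|u-p\|=\theta$ and
$$\frac u{x^*(u)}-\frac p\alpha=\frac\theta\alpha\,w+\frac{L\theta}{\alpha(\alpha-L\theta)}\,u .$$
The norm of this vector is the sum of the two coefficients. □

**Remark 2.1.** The values for $(2,1)$, $(1,3)$, $(4,1)$ and, apart from the endpoint, $(3,1)$ are those of [5, Proposition 2.3]. Theorem 2.1 shows that they cannot be improved. For $(1,4)$, the optimal relation can be written as
$$\theta=\frac{\varepsilon\alpha^2}{\varepsilon\alpha^2+\varepsilon\alpha L+L+\alpha}.$$
The bound in [5] has $2L$ in place of $L+\alpha$, so it is not optimal when $\alpha<L$.

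## 3. Inclusion Constants in a Given Space

The extremal examples above use polygonal norms. We now fix the norm.

**Definition 3.1.** For $\theta\in(0,1)$, put
$$\omega_X(\theta)=\sup\{\|x-y\|\mid x,y\in S_X,\ d(y,\mathbb R_+x)\le\theta\}.$$

**Proposition 3.1.** *Let $\theta\in(0,1)$ and $\varepsilon>0$. The following assertions are equivalent:*

*(i) $\varepsilon\ge\omega_X(\theta)$;*

*(ii) $C^{(1)\theta}\subset C^{(2)\varepsilon}$ for every closed cone $C\subset X$;*

*(iii) $C^{(3)m\theta}\subset C^{(2)\varepsilon}$ for every closed cone $C\subset X$ with a base $B$, where $m=d(0,B)$.*

*In (ii) and (iii), it is enough to consider rays.*

*Proof.* We first show that the nondecreasing function $\omega_X$ is right continuous. Let $\theta<\tau<1$, and let $x,y\in S_X$ satisfy $y=tx+v$ with $t\ge0$ and $\|v\|\le\tau$. Note that $t\le2$. Put
$$\lambda=\frac{\tau-\theta}{\theta(1-\tau)},\qquad w=y+\lambda tx=(1+\lambda)y-\lambda v .$$
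Then $\|w\|\ge1+\lambda(1-\tau)=\tau/\theta$ and $d(w,\mathbb R_+x)\le\tau$. Hence $d(\hat w,\mathbb R_+x)\le\theta$. By (2.1), $\|\hat w-y\|\le4\lambda$. Thus $\omega_X(\tau)\le\omega_X(\theta)+4\lambda$, which proves right continuity.

Assume (i), and let $\theta<\tau<1$. If $y\in S_X\cap C^{(1)\theta}$, there is $x\in S_C$ with $d(y,\mathbb R_+x)\le\tau$, so $d(y,S_C)\le\omega_X(\tau)$. If $d(u,B)\le m\theta$, there is $b\in B$ with $\|u-b\|\le\tau\|b\|$. Then $d(\hat b,\mathbb R_+\hat u)\le\tau$, so $d(\hat u,S_C)\le\omega_X(\tau)$. Letting $\tau\downarrow\theta$ gives (ii) and (iii).

Conversely, let $x,y\in S_X$ with $d(y,\mathbb R_+x)\le\theta$. Apply (ii) to $\mathbb R_+x$, or (iii) to $\mathbb R_+y$ with the base $\{y\}$. In both cases, $\|x-y\|\le\varepsilon$. □

The James constant of $X$ is
$$J(X)=\sup\{\min\{\|x+y\|,\|x-y\|\}\mid x,y\in S_X\}.$$
It belongs to $[\sqrt2,2]$, and $X$ is called uniformly non-square if $J(X)<2$ (see [17]).

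**Theorem 3.1.** *For every $\theta\in(0,1)$,*
$$\min\{\theta,1-\theta\}\,(2-J(X))\ \le\ 2\theta-\omega_X(\theta)\ \le\ 4\,(2-J(X)).$$
*In particular, $\omega_X(\theta)<2\theta$ if and only if $X$ is uniformly non-square. For $\theta\le1/2$, every closed cone satisfies $C^{(1)\theta}\subset C^{(2)J(X)\theta}$.*

*Proof.* For $p,q\in S_X$ and $r,s\ge0$, the triangle inequality gives (see [7])
$$\min\{r,s\}(2-\|p+q\|)\le r+s-\|rp+sq\|\le\max\{r,s\}(2-\|p+q\|). \tag{3.1}$$
Write $J=J(X)$ and $\eta=2-J<1$. Let $y=tx+sz$, where $x,y,z\in S_X$, $t\ge0$ and $0<s\le\theta$. (If $s=0$, then $y=x$.) Put $\lambda=|1-t|/s\in[0,1]$. We claim that
$$\|y-x\|\le2s-\eta\min\{s,1-s\}. \tag{3.2}$$

Suppose that $t\le1$, so that $y-x=s(z-\lambda x)$. If $\|z-x\|\le J$, convexity gives $\|y-x\|\le Js=2s-\eta s$. Otherwise $\|z+x\|\le J$, and (3.1) gives $1-t\le s-\eta\min\{s,t\}$. Since $t\ge1-s$ and $\|y-x\|\le s+1-t$, we obtain (3.2).

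Suppose that $t>1$, so that $y-x=(s/t)(z+\lambda y)$. If $\|z+y\|\le J$, then again $\|y-x\|\le Js$. Otherwise $\|y-z\|\le J$, and (3.1) gives $t=\|y-sz\|\le1+s-\eta s$. Hence $\|y-x\|\le s+t-1\le2s-\eta s$.

This proves (3.2). Its right-hand side increases with $s$, so the first inequality of the theorem follows.

For the second, let $\eta<\delta<1$ and choose $x,z\in S_X$ with $\|x\pm z\|\ge2-\delta$. Put $s=\theta(1-\delta)$ and $v=(1-s)x+sz$. By (3.1), $1-\delta\le\|v\|\le1$. Therefore $d(\hat v,\mathbb R_+x)\le\theta$, and
$$\omega_X(\theta)\ge\|\hat v-x\|\ge\|v-x\|-\delta\ge\theta(1-\delta)(2-\delta)-\delta\ge2\theta-4\delta .$$
It remains to let $\delta\downarrow\eta$. □

## 4. Extremality of Inner Product Spaces

Fix $\theta\in(0,1)$, and define $a$, $b$ and $\gamma\in(0,\pi/2)$ by
$$a=\theta=\cos\gamma,\qquad b=\sqrt{1-\theta^2}=\sin\gamma .$$
In an inner product space, two unit vectors satisfy $d(y,\mathbb R_+x)\le\theta$ exactly when their angle is at most $\arcsin\theta$. In that case, $\omega_X(\theta)$ equals
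$$\omega_0(\theta):=\sqrt{2-2b}.$$

Since $\omega_X(\theta)$ is the supremum of $\omega_E(\theta)$ over the two-dimensional subspaces $E$ of $X$, we consider a plane $E=(\mathbb R^2,\|\cdot\|)$. We denote the standard inner product, the Euclidean norm and the determinant by $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $[\cdot,\cdot]$. Put
$$e(\varphi)=(\cos\varphi,\sin\varphi),\qquad N(\varphi)=\|e(\varphi)\|,\qquad H(\varphi)=\max_{p\in D_E}\langle p,e(\varphi)\rangle .$$

We use the following standard properties of the support function $H$ (see [18]). It is $\pi$-periodic and Lipschitz. It is differentiable at $\varphi$ exactly when the maximizer is unique, and this holds outside a countable set. The maximizer is then
$$z(\varphi)=H(\varphi)e(\varphi)+H'(\varphi)e(\varphi+\pi/2).$$
At an exceptional $\varphi$, the maximizers form a segment whose endpoints are the one-sided limits of $z$.

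Define
$$x(\varphi)=\frac{e(\varphi+\pi/2)}{N(\varphi+\pi/2)},\qquad \Delta(\varphi)=\|az(\varphi)+bx(\varphi)\|-1 .$$
Thus $x(\varphi)$ is a unit vector parallel to a supporting line of $D_E$ at $z(\varphi)$. Finally, put
$$V=\int_0^{2\pi}\frac{d\varphi}{N(\varphi)^2},\qquad d\nu=\frac{d\varphi}{V\,N(\varphi+\pi/2)^2},\qquad I(E)=\int\Delta^2\,d\nu .$$
All integrals are over $[0,2\pi]$, and $\nu$ is a probability measure.

We write $E_n\to E$ if $N_n\to N$ uniformly, where the index $n$ marks the objects associated with $E_n$. In this case $z_n\to z$ outside a countable set, because cluster points of maximizers are maximizers. Since $|\Delta_n|\le1$, it follows that $I(E_n)\to I(E)$.

**Lemma 4.1.** *For every normed plane $E$,*
$$\omega_E(\theta)^2\ge\omega_0(\theta)^2+b^{-1}I(E).$$

*Proof.* If $E_n\to E$, compactness gives $\limsup\omega_{E_n}(\theta)\le\omega_E(\theta)$. By mollifying $H$ and adding a small positive constant, we may therefore assume that $H$ is $C^\infty$ and $H+H''>0$. Then $x$ and $z$ are smooth, $z'$ is parallel to $x$, and $[x,x']\,d\varphi=V\,d\nu$.

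For closed $C^1$ curves $p,q$, integration by parts gives $\int[p,q']=\int[q,p']$. If $p$ avoids the origin and has winding number one, polar coordinates give
$$\int\frac{[p,p']}{\|p\|^2}\,d\varphi=V. \tag{4.1}$$

Since $a<1$, there is a unique $t=t(\varphi)>0$ such that $y=az+tx\in S_E$. Let $f$ be the norming functional of $y$. From $1=f(y)\le a+tf(x)$ we get $f(x)>0$, so $t$ is smooth by the implicit function theorem. Put $w=y-x$. Since $d(y,\mathbb R_+x)\le a=\theta$, we have $\|w\|\le\omega_E(\theta)$.

Each of $z,y,w$ has positive inner product with $e(\varphi)$, and hence has winding number one. By (4.1) and $[x,z']=0$,
$$V=\int[y,y']=a^2\int[z,z']+2a\int[tx,z']+\int t^2[x,x']=a^2V+V\int t^2d\nu .$$
Also $[x,y']=t[x,x']$. We obtain
$$\int t^2\,d\nu=b^2,\qquad \int[w,w']=2V-2V\int t\,d\nu. \tag{4.2}$$

Next we check that $[w,w']\ge0$. Since $f(y')=0$, the functional $[\cdot,y']$ equals $\mu f$ for some real $\mu$. The relation $\mu f(x)=t[x,x']>0$ shows that $\mu>0$. Hence
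$$[y-x,y']=\mu(1-f(x))\ge0.$$
Likewise, $[\cdot,x']$ is a positive multiple of the norming functional of $x$, so $[x-y,x']\ge0$. The sum of these two expressions is $[w,w']$.

Applying (4.1) to $w$ now gives $\int[w,w']\le\omega_E(\theta)^2V$. By (4.2),
$$\omega_E(\theta)^2\ge2-2\int t\,d\nu=2-2b+\frac1b\int(t-b)^2d\nu .$$
The triangle inequality gives $|\Delta|\le|t-b|$, which completes the proof. □

We next linearize $\Delta$. Let $\Sigma=\{0,\gamma,\pi/2\}$. For a function $g$, put
$$Tg(\varphi)=ab\,g'(\varphi)+a^2g(\varphi)+b^2g(\varphi+\pi/2)-g(\varphi+\gamma),$$
$$\Lambda g(\varphi)=\sum_{\sigma\in\Sigma}\big(|g(\varphi+\sigma)|+|g'(\varphi+\sigma)|\big).$$
As usual, a plane is called smooth if every unit vector has a unique norming functional.

**Lemma 4.2.** *Let $E_n\to E$, where $E$ is smooth and strictly convex, and let $\varphi_n\to\varphi$. Suppose that $N=H=1$ on $\varphi+\Sigma$, and that $g_n=H_n-1$ is differentiable at the points of $\varphi_n+\Sigma$. Then there are $\epsilon_n\to0$ such that, for large $n$,*
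$$|\Delta_n(\varphi_n)-Tg_n(\varphi_n)|\le\epsilon_n\,\Lambda g_n(\varphi_n).$$

*Proof.* Write $\Lambda_n=\Lambda g_n(\varphi_n)$. For $\sigma\in\Sigma$, put $\psi=\varphi+\sigma$ and $\psi_n=\varphi_n+\sigma$. By assumption, $e(\psi)\in S_E$, and its norming functional is $\langle e(\psi),\cdot\rangle$. Strict convexity implies that $z_n(\psi_n)\to e(\psi)$. Hence $\Lambda_n\to0$.

Consider norming functionals for $\|\cdot\|_n$ at points tending to $e(\psi)$. Each of their cluster points norms $e(\psi)$ in $E$, so by smoothness they converge to $\langle e(\psi),\cdot\rangle$. For $v_n\to0$, the subgradient inequalities at $e(\psi_n)$ and $e(\psi_n)+v_n$ therefore yield
$$\|e(\psi_n)+v_n\|_n=N_n(\psi_n)+\langle e(\psi_n),v_n\rangle+o(|v_n|). \tag{4.3}$$
Take $v_n=z_n(\psi_n)-e(\psi_n)$. Then $|v_n|\le\Lambda_n$, and we obtain
$$N_n(\psi_n)=1-g_n(\psi_n)+o(\Lambda_n). \tag{4.4}$$

By (4.4) with $\sigma=\pi/2$, we can write $az_n(\varphi_n)+bx_n(\varphi_n)=e(\varphi_n+\gamma)+v_n$, where now
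$$v_n=a g_n(\varphi_n)e(\varphi_n)+\big(ag_n'(\varphi_n)+bg_n(\varphi_n+\pi/2)\big)e(\varphi_n+\pi/2)+o(\Lambda_n).$$
Applying (4.3) and (4.4) with $\sigma=\gamma$ gives $\Delta_n(\varphi_n)=Tg_n(\varphi_n)+o(\Lambda_n)$. □

The next lemma is an almost everywhere form of the known Pythagorean characterization mentioned in the introduction (see [15, 16]). We derive the form we need from Lemma 4.2.

**Lemma 4.3.** *If $I(E)=0$, then $E$ is an inner product space.*

*Proof.* We have $\Delta=0$ almost everywhere.

We first show that $E$ is strictly convex. Fix $\varphi$, and let $z_1$ and $z_2=z_1+sx(\varphi)$, with $s\ge0$, be the endpoints of the corresponding segment of maximizers. Taking one-sided limits gives $\|az_i+bx(\varphi)\|=1$ for $i=1,2$. The convex function $r\mapsto\|az_1+rx(\varphi)\|$ thus equals $a<1$ at $0$ and equals $1$ at both $b$ and $b+as$. This forces $s=0$. Hence $E$ is strictly convex, $H$ is $C^1$, and $\Delta$ vanishes everywhere.

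Next, $E$ is smooth. Otherwise, $z$ has a constant value $z_0$ on an open interval. For $\varphi,\psi$ in this interval, the unit vectors $y(\psi)=az_0+bx(\psi)$ satisfy
$$y(\psi)-y(\varphi)=b\,(x(\psi)-x(\varphi)).$$
Letting $\psi\downarrow\varphi$ in these parallel chords, we find parallel supporting lines at $x(\varphi)$ and $y(\varphi)$. Strict convexity gives $y(\varphi)=\pm x(\varphi)$. This is impossible, since $z_0$ and $x(\varphi)$ are linearly independent.

The identity $\Delta=0$ says that $\|ap+bq\|=1$ whenever $p,q\in S_E$, $[p,q]>0$, and the line $p+\mathbb Rq$ supports $D_E$. This property is invariant under orientation-preserving linear changes of coordinates. We may therefore assume that the determinant attains its maximum over $S_E\times S_E$ at $(e(0),e(\pi/2))$. Consider the closed set
$$Z=\{\varphi\in\mathbb R\mid N(\varphi)=N(\varphi+\pi/2)=1\}.$$
It contains $0$ and is invariant under translation by $\pi/2$. For $\varphi\in Z$ and $p\in D_E$,
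$$\langle p,e(\varphi)\rangle=[p,e(\varphi+\pi/2)]\le1 .$$
Hence $H(\varphi)=1$ and $z(\varphi)=e(\varphi)$, and $\Delta(\varphi)=0$ gives $N(\varphi+\gamma)=1$. The same argument applies to $\varphi+\pi/2$. Consequently, $Z+\Sigma\subset Z$.

Put $g=H-1$ and $Z_\delta=Z+[-\delta,\delta]$. For all sufficiently small $\delta>0$,
$$|Tg|\le\frac{ab}{12}\,\Lambda g\quad\text{on }Z_\delta .$$
Otherwise, by periodicity, there would be points violating this inequality and converging to a point of $Z$, contrary to Lemma 4.2 with $E_n=E$.

Fix such a $\delta<ab/4$, and let $P=\sup_{Z_\delta}|g'|$. Since $g=0$ on $Z$, we have $|g|\le\delta P$ on $Z_\delta$. Since also $Z_\delta+\Sigma\subset Z_\delta$, the definition of $T$ gives
$$abP\le2\delta P+\frac{ab}{4}(1+\delta)P .$$
Thus $P=0$. It follows that $z=e$ and $N=1$ on $Z_\delta$, so $Z_\delta\subset Z$. Hence $Z=\mathbb R$, and the norm is Euclidean. □

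For a plane $E$, let $d_2(E)$ be its Banach–Mazur distance to the Euclidean plane. This is the least $d$ such that $q\le\|\cdot\|^2\le d^2q$ for some positive definite quadratic form $q$. Put
$$d_2(X)=\sup\{d_2(E)\mid E\subset X,\ \dim E=2\}.$$
John's theorem gives $d_2(X)\le\sqrt2$. By the Jordan–von Neumann theorem, $d_2(X)=1$ exactly for inner product spaces. We can now prove the main result.

**Theorem 4.1.** *For every $\theta\in(0,1)$, there is $c_\theta>0$ such that every real normed space $X$ with $\dim X\geq2$ satisfies*
$$\omega_X(\theta)\ge\sqrt{2-2\sqrt{1-\theta^2}}+c_\theta\,(d_2(X)-1)^2. \tag{4.5}$$
*In particular, for any single $\theta\in(0,1)$, the inclusion $C^{(1)\theta}\subset C^{(2)\omega_0(\theta)}$ holds for all closed cones in $X$ if and only if $X$ is an inner product space.*

*Proof.* It suffices to prove (4.5) for planes. Suppose that no constant works. Then there are planes $E_n$ such that, with $d_n=d_2(E_n)$,
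$$\omega_{E_n}(\theta)<\omega_0(\theta)+n^{-1}(d_n-1)^2 .$$
By Lemma 4.1, $d_n>1$.

*Step 1: normalization.* Identify $E_n$ linearly with $\mathbb R^2$ so that $\eta_n=\|H_n-1\|_\infty$ is minimal. For $\eta<1$, the inequality $\|H_n-1\|_\infty\le\eta$ means that $D_{E_n}$ lies between the centered Euclidean discs of radii $1-\eta$ and $1+\eta$. Hence the minimum is attained, and
$$\eta_n=\frac{d_n-1}{d_n+1}\in(0,1/5).$$
Lemma 4.1 gives $I(E_n)/\eta_n^2\to0$.

By the Blaschke selection theorem, we may assume that $E_n\to E$. Then $I(E)=0$, so $E$ is an inner product space by Lemma 4.3. Consequently $d_n\to1$ and $\eta_n\to0$, and the norm of $E$ is $|\cdot|$. The densities of the measures $\nu_n$ are uniformly bounded away from zero, so
$$\|\Delta_n\|_{L^2}=o(\eta_n), \tag{4.6}$$
where $L^2$ refers to Lebesgue measure on $[0,2\pi]$.

*Step 2: passage to a linear equation.* Put $g_n=H_n-1$. The limit norm satisfies the assumptions of Lemma 4.2 at every angle. By compactness of the circle, there are $\epsilon_n\to0$ such that, for large $n$,
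$$|\Delta_n-Tg_n|\le\epsilon_n\Lambda g_n\quad\text{almost everywhere}.$$
Let $u_n=g_n/\eta_n$, so that $\|u_n\|_\infty=1$. From (4.6) and the definition of $T$, we get
$$\|Tu_n\|_{L^2}\le o(1)+3\epsilon_n\big(\|u_n\|_{L^2}+\|u_n'\|_{L^2}\big),$$
$$ab\,\|u_n'\|_{L^2}\le\|Tu_n\|_{L^2}+2\|u_n\|_{L^2}.$$
These inequalities show that $(u_n')$ is bounded in $L^2$ and that $Tu_n\to0$ in $L^2$. A subsequence of $(u_n)$ therefore converges uniformly, and weakly in $W^{1,2}$, to a $\pi$-periodic function $u$ with $Tu=0$.

*Step 3: the kernel of $T$.* For $k\in\mathbb Z$, the operator $T$ multiplies $\exp(2ik\varphi)$ by
$$2ikab+a^2+(-1)^kb^2-\exp(2ik\gamma).$$
The imaginary part of this number is $k\sin2\gamma-\sin2k\gamma$. It is nonzero for $|k|\ge2$, because then $|\sin k\xi|<|k|\sin\xi$ for all $\xi\in(0,\pi)$. Thus $u$ is a linear combination of $1$, $\cos2\varphi$ and $\sin2\varphi$. Equivalently,
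$$u(\varphi)=\langle Qe(\varphi),e(\varphi)\rangle$$
for a real symmetric matrix $Q$.

*Step 4: a better normalization.* For large $n$, the symmetric matrix $R_n=\mathrm{Id}-\eta_nQ$ is invertible. We can write $R_ne(\varphi)=r_ne(\psi_n)$, where, uniformly in $\varphi$,
$$r_n=1-\eta_nu(\varphi)+O(\eta_n^2),\qquad \psi_n=\varphi+O(\eta_n).$$
Since $u_n\to u$ uniformly, the support function of $R_nD_{E_n}$ at $e(\varphi)$ is
$$r_nH_n(\psi_n)=r_n\big(1+\eta_nu_n(\psi_n)\big)=1+o(\eta_n),$$
uniformly in $\varphi$. This contradicts the minimality of $\eta_n$ and proves (4.5).

The last assertion follows from (4.5), Proposition 3.1, and the value of $\omega_X$ in inner product spaces. □

The following example shows that the exponent in (4.5) cannot be lowered for a dense set of radii.

**Example 4.1.** Suppose that $\beta=\arcsin\theta\in\pi\mathbb Q$. Choose a positive multiple $k$ of $4$ with $k\beta\in4\pi\mathbb Z$. For small $\eta>0$, the function
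$$N(\varphi)=1+\eta\cos k\varphi$$
satisfies $N+N''>0$, so it defines a normed plane $E_\eta$. The rotations by $\beta/2$ and $\pi/2$, and the reflection in the first axis, are isometries of $E_\eta$. We show that
$$d_2(E_\eta)-1\ge2\eta,\qquad \omega_{E_\eta}(\theta)\le\omega_0(\theta)+O(\eta^2). \tag{4.7}$$
All implied constants depend only on $\theta$ and $k$.

Let $q\le\|\cdot\|^2\le d^2q$ for a quadratic form $q$. The sum $q(e(\varphi))+q(e(\varphi+\pi/2))$ does not depend on $\varphi$. Comparing $\varphi=0$ with $\varphi=\pi/k$ gives $d\ge(1+\eta)/(1-\eta)$. This proves the first estimate.

For the second, consider unit vectors
$$x=\frac{e(\varphi)}{N(\varphi)},\qquad y_\psi=\frac{e(\varphi+\psi)}{N(\varphi+\psi)}$$
with $d(y_\psi,\mathbb R_+x)\le\theta$. By reflection, we may assume that $\psi\in[0,\pi]$. Comparison with the Euclidean norm gives $\psi\le\beta+O(\eta)$. To refine this bound, note that, uniformly in $\chi$,
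$$H(\chi)N(\chi)=\max_{|s|\le\pi/2}\frac{N(\chi)\cos s}{N(\chi+s)}\le\max_{|s|\le\pi/2}(1+2k\eta|s|)\cos s=1+O(\eta^2).$$
The functional $\langle\cdot,e(\varphi+\pi/2)\rangle$ vanishes at $x$ and has norm $H(\varphi+\pi/2)=H(\varphi+\beta)$. Therefore $F(s)=\sin s/N(\varphi+s)$ satisfies
$$F(\psi)\le\theta H(\varphi+\beta)\le F(\beta)+O(\eta^2).$$
For small $\eta$, we have $F'\ge\frac12\cos\beta$ on a fixed neighborhood of $\beta$. Hence $\psi\le\beta+O(\eta^2)$.

By the rotational symmetries, the vector
$$y_\beta-x=2\sin(\beta/2)\,\frac{e(\varphi+\beta/2+\pi/2)}{N(\varphi)}$$
has norm $2\sin(\beta/2)=\omega_0(\theta)$. The monotonicity lemma for normed planes [19] states that $s\mapsto\|y_s-x\|$ is nondecreasing on $[0,\pi]$. This function is also Lipschitz, uniformly in $\varphi$ and small $\eta$. Thus $\|y_\psi-x\|\le\omega_0(\theta)+O(\eta^2)$, which proves (4.7).

## 5. Application to Optimization Problems

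Let $\Omega\subset X$, let $K$ be a closed pointed ordering cone, and let $P$ be a closed cone of directions. Following [20], a point $\bar x\in\Omega$ is a directional Pareto minimum if
$$(\Omega-\bar x)\cap P\cap(-K)=\{0\}.$$

**Definition 5.1.** Let $j\in\{1,2\}$ and $\varepsilon>0$. We call $\bar x\in\Omega$ a $(j,\varepsilon)$-proper minimum if
$$(\Omega-\bar x)\cap P^{(j)\varepsilon}\cap\big(-K^{(j)\varepsilon}\big)=\{0\}.$$

In [5, Proposition 5.1], conditions are given under which a directional minimum is $(2,\varepsilon)$-proper for some $\varepsilon$. It is observed in [5, Remark 5.1] that the type of enlargement can then be changed. We can now say exactly which radius is guaranteed after passing to the first type.

**Proposition 5.1.** *Let $\theta\in(0,1)$ and $\varepsilon>0$. Every $(2,\varepsilon)$-proper minimum of every problem $(\Omega,P,K)$ in $X$ is $(1,\theta)$-proper if and only if $\varepsilon\ge\omega_X(\theta)$. In particular, this implication:*

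*(i) holds for some $\varepsilon<2\theta$ if and only if $X$ is uniformly non-square;*

*(ii) holds for $\varepsilon=\omega_0(\theta)$ if and only if $X$ is an inner product space;*

*(iii) fails in every $X$ for $\varepsilon<\omega_0(\theta)$.*

*Proof.* If $\varepsilon\ge\omega_X(\theta)$, apply Proposition 3.1 to $P$ and $K$.

If $\varepsilon<\omega_X(\theta)$, choose $x,y\in S_X$ with $d(y,\mathbb R_+x)\le\theta$ and $\|x-y\|>\varepsilon$. Take $\Omega=[0,y]$, $P=\mathbb R_+x$ and $K=-P$. Then $0$ is $(2,\varepsilon)$-proper but not $(1,\theta)$-proper.

Assertions (i)–(iii) now follow from Theorems 3.1 and 4.1. □
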